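\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true,citecolor=blue,linkcolor=red]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cE}{\mathcal{E}_m}
\newcommand{\sP}{\mathsf{\Phi}}
\newcommand{\sG}{\mathsf{G}}
\newcommand{\sH}{\mathsf{H}}
\newcommand{\nm}[1]{\left\|#1\right\|}
\newcommand{\ip}[2]{\left\langle #1,#2\right\rangle}
\newcommand{\ind}[1]{\mathbf{1}_{\{#1\}}}

\begin{document}
\title{One-pass SGD in Two-layer ReLU Networks without Early Stopping:\\ A Spectral Bound with the Optimal Width Exponent}
\author{Claude}
\date{Autonomous unpublished manuscript}
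\maketitle

\begin{abstract}
Guarantees for one-pass stochastic gradient descent (SGD) in the neural tangent kernel regime are usually proved up to a horizon $T$, with a number of neurons that grows with $T$. We show that in the setting of Xu and Zhu (2021) no horizon is needed. For a two-layer ReLU network of any fixed width $m$, the prediction error obeys a spectral bound at all iterations simultaneously, up to a decaying noise term and an explicit width term. The width term is $\widetilde O(m^{-1/6})$ for every input distribution in every dimension $d$. It is $\widetilde O(m^{-1/2})$ for well-spread inputs, such as uniform ones, under symmetric initialization when $d\gtrsim\log m$. A lower bound shows that the exponent $1/2$ cannot be improved. The proof follows the kernel dynamics for an effective time that can be almost linear in $m$, and then bounds all later increases of the error without any control on the weights.
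\end{abstract}

\section{Introduction}
A network trained on a data stream has its width fixed before the first sample arrives, while the stream may never end. It is therefore natural to ask for a bound on the prediction error that holds for one width and for all time.

Xu and Zhu \cite{xz21} analyzed one-pass SGD on a two-layer ReLU network with step sizes $\eta_t\le\theta/(t+1)$, $\theta<1/4$. Let $\Delta_t$ be the prediction error, $\lambda_\ell$ the $\ell$-th eigenvalue of the neural tangent kernel (NTK) \cite{jacot}, and $\cR(\Delta_0,\ell)$ the distance from $\Delta_0$ to the span of the first $\ell$ eigenfunctions. Their main theorem states that, with probability at least $1-\delta-2e^{-2m^{1/3}}$ over the initialization,
\begin{equation}\label{eq:xz}
\E\big[\nm{\Delta_t}\mid W(0)\big]\le\inf_\ell\Big\{\prod_{k<t}(1-\eta_k\lambda_\ell)\nm{\Delta_0}+\cR(\Delta_0,\ell)\Big\}+2c_1,\qquad t\le T,
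\end{equation}
where $c_1$ is a constant of order $\theta$, provided that
\begin{equation}\label{eq:xzwidth}
m\ge c\left(d^2+\theta^{-9}(T+1)^{18\theta}+\delta^{-9}\log^9T\right).
\end{equation}
Thus a given network must be stopped early. The reason is that the effective time $\sum_k\eta_k$ may diverge, so the weights need not remain where the NTK describes them.

We keep the model, the algorithm and the step sizes of \cite{xz21}, and prove the following.
\begin{itemize}
\item A bound of the form \eqref{eq:xz} holds for all $t\ge0$ at every width, and it controls the supremum of all future errors (Theorem \ref{thm:main}). The constant $2c_1$ is replaced by a term that decays with the effective time and a term of order $\widetilde O((\lambda_\ell^4m)^{-1/6})$. The remainder $\cR$ is multiplied by a factor arbitrarily close to one. Neither a horizon nor the dimension appears, and the input distribution is arbitrary.
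\item For well-spread inputs, symmetric initialization and $d\gtrsim\log m$, the width term is $\widetilde O((\lambda_\ell^2m)^{-1/2})$. On the unit ball of the reproducing kernel Hilbert space (RKHS) it is $\widetilde O(m^{-1/2})$. We show that this is optimal up to logarithms as a bound uniform in $d$ (Theorem \ref{thm:lower}). In this worst-case sense, SGD run forever is as accurate as the best network of the same width.
\end{itemize}

\paragraph{Notation}
The symbol $\nm\cdot$ stands for the $L^2(\mu)$ norm of a function, the Euclidean norm of a vector, the Frobenius norm of a weight matrix, and the operator norm of an operator. We write $C,C_1,C_2,\dots$ for absolute constants, and $C$ may change from line to line. The notation $\widetilde O$ hides logarithmic factors.

\section{Related Work}
\paragraph{Prediction error with streaming data.}
Xu and Zhu \cite{xz24} extended \eqref{eq:xz} to multi-layer networks, again over a finite horizon. For smooth activations, Nitanda and Suzuki \cite{ns} obtained minimax rates for averaged, regularized SGD at a width that grows with $T$. Cao, Guo and Shi \cite{cgs} obtained the squared error $T^{-2r/(2r+1)}$ for the last iterate, under a source condition of order $r$, at width $T^{3+1/(2r+1)}$. These two papers use larger steps and have faster rates in $T$ than ours, but they give no guarantee for a fixed network as $T\to\infty$.

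\paragraph{Batch learning.}
The spectral form of \eqref{eq:xz} goes back to Su and Yang \cite{sy}. Minimax rates at polynomial width are known for smooth shallow networks \cite{nm} and for deep ReLU networks \cite{zhou}. The bound on the squared linearization error in \cite{zhou} is of order $(\eta T)^{4/3}m^{-1/3}$. It has the same power of $m$ as our distribution-free width term, but it diverges with the training time.

\paragraph{Long-time behavior.}
Time-uniform estimates are available in the mean-field scaling \cite{gb,gns}. The closest in spirit is that of Glasgow and Bruna \cite{gb}, who treat gradient descent with smooth activations and assume fast decay of the infinite-width loss. For a smooth loss, the descent lemma shows that an accuracy, once reached, is nearly preserved. That lemma is unavailable for ReLU. The theory of subgradient methods gives asymptotic substitutes for bounded iterates on tame objectives \cite{ddkl,ls}, and without such structure the iterates can oscillate even with steps $1/(t+1)$ \cite{rz}. Here the population loss need not be tame, the weights are not assumed bounded, and we need a rate that is uniform in $m$ and $d$.

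\section{Main Result}
\subsection{Problem Setup}
The samples $(X_t,y_t)$, $t\ge0$, are i.i.d.\ and independent of the initialization, with $y_t=f^*(X_t)+e_t$. The input $X_t$ has law $\mu$ on $\mathbb S^{d-1}$, the target $f^*$ is in $L^2(\mu)$, and $e_t$ is independent of $X_t$ with mean zero and variance $\tau^2$. With $\sigma(u)=\max\{u,0\}$, the network is
\[
f(x;W)=\frac1{\sqrt m}\sum_{i=1}^ma_i\sigma(\ip{W_i}x).
\]
Let $J(x;W)\in\R^{m\times d}$ have rows $m^{-1/2}a_i\ind{\ip{W_i}x\ge0}x^\top$. The signs $a_i$ are not trained, and SGD on the squared loss reads
\[
W(t+1)=W(t)+\eta_t\big(y_t-f(X_t;W(t))\big)J(X_t;W(t)).
\]
We consider both initializations used in \cite{xz21}. In the \emph{standard} one, the $W_i(0)\sim N(0,I_d)$ and the uniform signs $a_i$ are all independent. In the \emph{symmetric} one \cite{sy,cob}, $m$ is even, the first $m/2$ neurons are drawn in this way, and $(a_{i+m/2},W_{i+m/2}(0))=(-a_i,W_i(0))$. We write $\E_0$ for expectation given $(a,W(0))$, and set
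\[
\Delta_t=f^*-f(\cdot\,;W(t)),\qquad \rho^2=\nm{\Delta_0}^2+\tau^2,\qquad s_t=\sum_{k<t}\eta_k.
\]
Under the symmetric initialization $\Delta_0=f^*$.

\subsection{Main Theorem}
Let $\sP$ be the integral operator on $L^2(\mu)$ with kernel
\[
\Phi(x,x')=\ip x{x'}\,\E_{w\sim N(0,I_d)}\big[\ind{\ip wx\ge0}\ind{\ip w{x'}\ge0}\big].
\]
It is compact and positive semidefinite. Let $1/2\ge\lambda_1\ge\lambda_2\ge\cdots$ be its positive eigenvalues, with orthonormal eigenfunctions $\phi_i$. Let $\cR(g,\ell)$ be the distance from $g$ to the span of $\phi_1,\dots,\phi_\ell$. The RKHS $\cH$ consists of the functions $g=\sum_ig_i\phi_i$ with $\nm g_\cH^2=\sum_ig_i^2/\lambda_i<\infty$.

For $A\ge1$ and $d\ge3$, call $\mu$ \emph{$A$-spread} if the orthogonal projection of $X\sim\mu$ onto each two-dimensional subspace has a density bounded by $Ad$. For the uniform law this density is $\frac{d-2}{2\pi}(1-\nm y^2)^{(d-4)/2}$. Hence, for $d\ge4$, every law with density at most $A$ relative to the uniform law is $A$-spread.

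\begin{theorem}\label{thm:main}
Suppose $0<\eta_t\le\theta/(t+1)$ with $\theta\le1/4$. Let $m$ be any width, $0<\delta<1$ and $L=\log(8m/\delta)$. Define $\cE$ in either of the following ways:
\begin{enumerate}
\item[(a)] $\cE(B)=L^2B^{4/3}m^{-1/6}$, for arbitrary $\mu$ and either initialization;
\item[(b)] $\cE(B)=L^2\sqrt A\,(m/\delta)^{1/(d-1)}B^2m^{-1/2}$, for $A$-spread $\mu$ and the symmetric initialization.
\end{enumerate}
With probability at least $1-\delta$ over the initialization, for all $t\ge0$ and $0<\varepsilon\le1$,
\begin{multline}\label{eq:spectral}
\E_0\Big[\sup_{u\ge t}\nm{\Delta_u}\Big]\le\inf_\ell\Big\{\prod_{k<t}(1-\eta_k\lambda_\ell)\nm{\Delta_0}+(1+\varepsilon)\cR(\Delta_0,\ell)\\
+C\cE\Big(\frac{1+\rho}{\varepsilon\sqrt{\lambda_\ell}}\Big)\Big\}+\frac{C\theta\rho}{\sqrt{1+s_t}}.
\end{multline}
More generally, on the same event, for every $g\in\cH$,
\begin{equation}\label{eq:oracle}
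\E_0\Big[\sup_{u\ge t}\nm{\Delta_u}\Big]\le\nm{e^{-s_t\sP}g}+(1+\varepsilon)\nm{\Delta_0-g}+C\cE\Big(\frac{1+\rho+\nm g_\cH}\varepsilon\Big)+\frac{C\theta\rho}{\sqrt{1+s_t}}.
\end{equation}
\end{theorem}

Since $\nm{e^{-s\sP}g}\le\nm g_\cH/\sqrt{1+s}$, the choice $g=f^*$ and $\varepsilon=1$ gives the following.

\begin{corollary}\label{cor:rkhs}
Assume the symmetric initialization, $\nm{f^*}_\cH\le1$ and $\tau\le1$. With probability at least $1-\delta$, for all $t\ge0$,
\[
\E_0\Big[\sup_{u\ge t}\nm{\Delta_u}\Big]\le\frac C{\sqrt{1+s_t}}+CL^2\cdot
\begin{cases}m^{-1/6}&\text{for every }\mu,\\ \sqrt{A/m}&\text{if $\mu$ is $A$-spread and }d\ge1+\log(m/\delta).\end{cases}
\]
\end{corollary}

No training method can improve the exponent in the second case.

\begin{theorem}\label{thm:lower}
Let $m$ be sufficiently large, $d=\lceil\log^2m\rceil$, and $\mu$ uniform. There is an eigenfunction $f^*$ of $\sP$ with $\nm{f^*}_\cH=1$ such that, for all $a$ and $W$,
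\[
\nm{f^*-f(\cdot\,;W)}\ge\frac{\nm{f^*}}2\ge\frac1{8\sqrt{md^5}}.
\]
\end{theorem}

The proof of Theorem \ref{thm:main} also sharpens the finite-horizon statement.

\begin{corollary}\label{cor:finite}
On the event of Theorem \ref{thm:main}, for all $T\ge1$ and $t\le T$,
\[
\E_0\nm{\Delta_t}\le\inf_\ell\Big\{\prod_{k<t}(1-\eta_k\lambda_\ell)\nm{\Delta_0}+\cR(\Delta_0,\ell)\Big\}+\frac{C\theta\rho}{\sqrt{1+s_t}}+C\cE\big(1+\rho\sqrt{\theta\log(eT)}\big).
\]
\end{corollary}

\begin{remark}
In case (a) the last term is at most $C\theta(1+\rho)$ once $m/L^{12}\ge\theta^{-6}+\theta^{-2}\rho^2\log^4(eT)$. The analysis in \cite{xz21} takes place on the event $\nm{\Delta_0}^2\le(\nm{f^*}^2+1)/\delta^2$, on which $\theta(1+\rho)\le2c_1$. So we recover \eqref{eq:xz}, up to an absolute factor in front of $c_1$, under a condition that is weaker than \eqref{eq:xzwidth}, polylogarithmic in $T$ and free of $d$.
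\end{remark}

\begin{remark}
Some width term depending on $\ell$ is necessary when $T=\infty$. Networks of width $m$ form a cone, so Theorem \ref{thm:lower} gives an eigenfunction of unit $L^2$ norm at distance at least $1/2$ from all of them. For this target, the symmetric initialization and $\eta_t=\theta/(t+1)$, the right side of \eqref{eq:xz} tends to $2c_1$. This is less than $1/2$ for small $\theta$.
\end{remark}

\section{Proof of Theorem \ref{thm:main}}
\subsection{Proof Overview}
We first absorb all the sampling noise into one random variable $Y$, after which the argument is deterministic. We then show that the error follows the kernel dynamics up to an effective time $S$, and that it increases by at most $C\theta Y/\sqrt S$ afterwards. The time $S$ depends on $Y$ and is used only in the analysis.

Define $\sG_W:L^2(\mu)\to\R^{m\times d}$ by $\sG_Wu=\int u(x)J(x;W)\,\mu(dx)$. Its adjoint is $\sG_W^*U=\ip{J(\cdot\,;W)}U$. Since $\nm{J(x;W)}\le1$, we have $\nm{\sG_W}\le1$. Also,
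\begin{equation}\label{eq:segment}
f(\cdot\,;W')-f(\cdot\,;W)=\int_0^1\sG^*_{W+y(W'-W)}(W'-W)\,dy,
\end{equation}
so $W\mapsto f(\cdot\,;W)$ is $1$-Lipschitz. Write $\sG=\sG_{W(0)}$ and $\sH=\sG^*\sG$.

For $s\in[s_t,s_{t+1})$ put $w(s)=W(t)$ and $\Delta(s)=\Delta_t$. All statements about $w(s)$ and $\Delta(s)$ refer to $0\le s<\sum_k\eta_k$. The first lemma is a quantitative form of the usual reduction in the ODE method \cite{benaim}. It is proved in Appendix \ref{app:lemmas}.

\begin{lemma}\label{lem:flow}
There are a random variable $Y\ge\nm{\Delta_0}$ with $\E_0Y^2\le C\rho^2$ and a continuous piecewise linear curve $z$ such that, almost surely,
\[
z'(s)=\sG_{w(s)}\Delta(s)\ \text{ for a.e. }s,\qquad\nm{w(s)-z(s)}\le\theta Ye^{-s/(8\theta)}\ \text{ for all }s.
\]
\end{lemma}

The kernel dynamics are described by
\[
\bar\Delta(s)=e^{-s\sP}\Delta_0,\qquad Q(s)=\int_0^s\bar\Delta(u)\,du,\qquad D(s)^2=\int_0^s\|\bar\Delta(u)\|^2du.
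\]
Note that $\bar\Delta=\Delta_0-\sP Q$. Cauchy--Schwarz and the inequality $(1-e^{-x})^2\le1-e^{-2x}$ give
\begin{equation}\label{eq:Q}
\nm{Q(s)}\le\sqrt s\,D(s),\qquad\ip{Q(s)}{\sP Q(s)}\le2D(s)^2.
\end{equation}
Let $\kappa(R)=C_0\cE(R)/(LR)$ with $C_0\ge1$. This function is increasing, and $\kappa(1)^{-2}\le m$. Define two events, which depend only on the initialization:
\begin{align*}
\Omega_1&=\big\{\nm{\sG_W-\sG}\le\kappa(R)\text{ whenever }R\ge1\text{ and }\nm{W-W(0)}\le R\big\},\\
\Omega_2&=\big\{\nm{(\sH-\sP)Q(s)}\le\kappa(1)D(s)\text{ for all }0\le s\le\kappa(1)^{-2}\big\}.
\end{align*}

\begin{lemma}\label{lem:omega}
If $C_0$ is large enough, then $\Omega_1\cap\Omega_2$ has probability at least $1-\delta$ in each of the cases (a) and (b).
\end{lemma}

\begin{proposition}\label{prop:track}
Assume $\Omega_1\cap\Omega_2$. Let $S>0$ and $R$ satisfy $R\ge10(1+\theta Y+D(S))$ and $10\kappa(R)\sqrt S\le1$. Then for all $s\le S$,
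\[
\|\Delta(s)-\bar\Delta(s)\|\le\frac{C\theta Y}{\sqrt{1+s}}+C_1LR\kappa(R).
\]
\end{proposition}

\begin{proposition}\label{prop:persist}
For any initialization, $\sup_s\nm{\Delta(s)}\le CY$, and for all $s\le s'$,
\[
\nm{\Delta(s')}^2\le\nm{\Delta(s)}^2+\frac{C\theta^2Y^2}{\theta+s}.
\]
\end{proposition}

\begin{proof}[Proof of Theorem \ref{thm:main}]
Work on $\Omega_1\cap\Omega_2$ and fix a sample path. Put $b=\nm{\Delta_0-g}$ and $B=1+\theta Y+\nm g_\cH$. Since $\int_0^\infty\|e^{-s\sP}g\|^2ds=\nm g_\cH^2/2$, we have $D(S)\le\nm g_\cH+b\sqrt S$. With $C_2=20\max\{C_1,1\}$, choose $S>0$ and $R$ so that
\[
R=10(B+b\sqrt S),\qquad C_2L\kappa(R)\sqrt S=\varepsilon.
\]
This is possible because the left side of the second equation increases continuously from $0$ to $\infty$ with $S$. Proposition \ref{prop:track} applies, and $C_1LR\kappa(R)\le\frac\varepsilon2(b+B/\sqrt S)$. Using $\|\bar\Delta(s)\|\le\|e^{-s\sP}g\|+b$, we obtain for $s\le S$ that
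\begin{equation}\label{eq:path}
\nm{\Delta(s)}\le\nm{e^{-s\sP}g}+\Big(1+\frac\varepsilon2\Big)b+\frac{C\theta Y}{\sqrt{1+s}}+\frac{C_3B}{\sqrt S}.
\end{equation}
For $s>S$, Proposition \ref{prop:persist} gives $\nm{\Delta(s)}\le\nm{\Delta(S)}+C\theta Y/\sqrt S$. Since $\|e^{-S\sP}g\|\le B/\sqrt S$ and $\theta Y\le B$, inequality \eqref{eq:path} holds for every $s$ after $C_3$ is enlarged.

Consider its last term. Either it is at most $\varepsilon b/2$, or $b\sqrt S\le2C_3B/\varepsilon$. In the second case $R\le CB/\varepsilon$, and so
\[
\frac B{\sqrt S}=C_2L\kappa(R)\frac B\varepsilon\le C\cE(B/\varepsilon).
\]
In both cases, for every $s$,
\[
\nm{\Delta(s)}\le\nm{e^{-s\sP}g}+(1+\varepsilon)b+\frac{C\theta Y}{\sqrt{1+s}}+C\cE(B/\varepsilon).
\]
The right side is nonincreasing in $s$, so its value at $s_t$ bounds $\sup_{u\ge t}\nm{\Delta_u}$. The function $\cE$ is a multiple of a power with exponent at most $2$. Hence Jensen's inequality and $\E_0Y^2\le C\rho^2$ yield \eqref{eq:oracle}.

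For \eqref{eq:spectral}, let $g$ be the projection of $\Delta_0$ onto the span of $\phi_1,\dots,\phi_\ell$. Then $b=\cR(\Delta_0,\ell)$, $\nm g_\cH\le\rho/\sqrt{\lambda_\ell}$, and $\|e^{-s_t\sP}g\|\le e^{-\lambda_\ell s_t}\nm{\Delta_0}$. Since $1-x\ge e^{-x-x^2}$ on $[0,1/2]$ and $\sum_k\eta_k^2\le2\theta^2$,
\begin{equation}\label{eq:prod}
e^{-\lambda_\ell s_t}-\prod_{k<t}(1-\eta_k\lambda_\ell)\le2\theta^2\lambda_\ell^2e^{-\lambda_\ell s_t}\le\frac{2\theta^2}{1+s_t}.
\end{equation}
The last term of \eqref{eq:spectral} absorbs this difference.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:finite}]
Take $S=\theta\log(eT)\ge s_T$ and $R=10(1+2Y\sqrt S)\ge10(1+\theta Y+D(S))$. If $10\kappa(R)\sqrt S\le1$, use Proposition \ref{prop:track}. If not, Proposition \ref{prop:persist} gives $\nm{\Delta_t}\le CY\le CR\kappa(R)$. Either way,
\[
\nm{\Delta_t}\le\|\bar\Delta(s_t)\|+C\theta Y/\sqrt{1+s_t}+C\cE(R).
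\]
Take expectations, and use $\|\bar\Delta(s_t)\|\le e^{-\lambda_\ell s_t}\nm{\Delta_0}+\cR(\Delta_0,\ell)$ and \eqref{eq:prod}.
\end{proof}

\subsection{Proof of Proposition \ref{prop:track}}
Adding up the error of each iteration, as in \cite{xz21}, would cost a power of $S$. We instead compare the weights with $W(0)+\sG Q(s)$, which is a sampled transport map in the sense of \cite{jtx}. Write $\kappa=\kappa(R)$, $D=D(S)$ and $Z=\theta Y$, and let $s\le S$. Since $S\le\kappa(1)^{-2}$, the event $\Omega_2$ gives $\nm{(\sH-\sP)Q(s)}\le\kappa D$. By \eqref{eq:Q},
\[
\nm{\sG Q(s)}^2=\ip{Q(s)}{\sH Q(s)}\le2D^2+\kappa\sqrt SD^2\le4D^2.
\]
Set $V=z-W(0)-\sG Q$ and $\Upsilon=\Delta-\bar\Delta$. Then $\nm{V(0)}\le Z$, and direct substitution gives
\begin{equation}\label{eq:V}
V'=\sG\Upsilon+(\sG_w-\sG)\Delta,\qquad\Upsilon=r-\sG^*V,
\end{equation}
where
\[
r=\sG^*(z-w)-\big[f(\cdot\,;w)-f(\cdot\,;W(0))-\sG^*(w-W(0))\big]-(\sH-\sP)Q.
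\]

\paragraph{\emph{The weights stay in a ball.}}
As long as $\nm V\le R/2$, we have $\nm{w-W(0)}\le R/2+2D+Z\le R$. Then $\Omega_1$, \eqref{eq:segment}, Lemma \ref{lem:flow} and $\theta\le1/4$ give
\begin{equation}\label{eq:r}
\nm{\sG_{w(s)}-\sG}\le\kappa,\qquad\nm{r(s)}\le Ze^{-s/2}+2\kappa R.
\end{equation}
During this time, \eqref{eq:V} yields
\begin{align*}
\frac d{ds}\nm V^2&\le-2\nm\Upsilon^2+2\nm r\nm\Upsilon+\kappa R\big(\nm\Upsilon+\|\bar\Delta\|\big)\\
&\le-\nm\Upsilon^2+2\nm r^2+\kappa^2R^2+\|\bar\Delta\|^2.
\end{align*}
Integrating,
\[
\nm{V(s)}^2+\int_0^s\nm{\Upsilon(u)}^2du\le5Z^2+17\kappa^2R^2S+D^2\le\frac{23}{100}R^2<\frac{R^2}4.
\]
Since $V$ is continuous, $\nm V$ cannot reach $R/2$ on $[0,S]$. So \eqref{eq:r} holds on this whole interval, and $\int_0^s\nm{\Delta(u)}^2du\le(R/2+D)^2\le R^2$.

\paragraph{\emph{The error at a given time.}}
By \eqref{eq:V}, $V'=-\sG\sG^*V+\sG r+(\sG_w-\sG)\Delta$. Because $\nm\sG\le1$,
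\[
\|\sG^*e^{-u\sG\sG^*}\|\le(1+u)^{-1/2},\qquad\|\sG^*e^{-u\sG\sG^*}\sG\|\le(1+u)^{-1}.
\]
Variation of constants therefore gives
\begin{align*}
\nm{\sG^*V(s)}&\le\frac Z{\sqrt{1+s}}+\int_0^s\frac{Ze^{-u/2}+2\kappa R}{1+s-u}\,du+\kappa\int_0^s\frac{\nm{\Delta(u)}}{\sqrt{1+s-u}}\,du\\
&\le\frac Z{\sqrt{1+s}}+\frac{6Z}{1+s}+2\kappa R\log(1+s)+\kappa R\sqrt{\log(1+s)}.
\end{align*}
The second line uses $1+s\le(1+u)(1+s-u)$ and Cauchy--Schwarz. Finally $\log(1+s)\le L$, as $S\le m$. The claim follows from $\Upsilon=r-\sG^*V$ and \eqref{eq:r}.\qed

\subsection{Proof of Proposition \ref{prop:persist}}
One step across a kink of the ReLU can raise the loss by an amount of order $\eta_t$, and these amounts are not summable. The next lemma shows that they nearly cancel. Its proof is in Appendix \ref{app:lemmas}.

\begin{lemma}\label{lem:dc}
Let $F=F_1-F_2$, where $F_1,F_2$ are convex and $\Lambda$-Lipschitz on a Euclidean space. Let $w,p,q$ be measurable on $[0,\gamma]$, and suppose that for all $s\in[0,\gamma]$,
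\[
p(s)\in\partial F_1(w(s)),\qquad q(s)\in\partial F_2(w(s)),\qquad\Big\|w(s)-w(0)-\int_0^s(q-p)\Big\|\le\zeta.
\]
Then for all $r_0>0$ and $N\ge1$,
\[
F(w(\gamma))-F(w(0))\le\frac{128\Lambda^2\gamma}{N^2}+4\Lambda^2r_0e^N+\frac{4\Lambda\zeta\gamma}{r_0}+2\Lambda\zeta.
\]
\end{lemma}

Fix a terminal time $\bar s$ and let $\Lambda=Y+\sup_{u\le\bar s}\nm{\Delta(u)}$. This is finite, since only finitely many iterates are involved.

\paragraph{\emph{One short interval.}}
Fix $s$, put $h=e^{-s/(16\theta)}$, and let $0\le\gamma\le\theta h$ with $s+\gamma\le\bar s$. For $u\in[s,s+\gamma]$, Lemma \ref{lem:flow} gives $\nm{w(u)-z(u)}\le\Lambda\theta h^2$. Hence
\begin{equation}\label{eq:move}
\nm{\Delta(u)-\Delta(s)}\le\nm{w(u)-w(s)}\le3\Lambda\theta h.
\end{equation}
We freeze the residual at time $s$ and define
\begin{align*}
F_1(W)&=\frac1{\sqrt m}\sum_i\int\big(-a_i\Delta(s)(x)\big)_+\,\sigma(\ip{W_i}x)\,\mu(dx),\\
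F_2(W)&=\frac1{\sqrt m}\sum_i\int\big(a_i\Delta(s)(x)\big)_+\,\sigma(\ip{W_i}x)\,\mu(dx).
\end{align*}
Both functions are convex and $\Lambda$-Lipschitz, and $F(W)=F_1(W)-F_2(W)=-\ip{\Delta(s)}{f(\cdot\,;W)}$. Expanding the square,
\begin{equation}\label{eq:expand}
\nm{\Delta(s+\gamma)}^2-\nm{\Delta(s)}^2=2\big[F(w(s+\gamma))-F(w(s))\big]+\nm{\Delta(s+\gamma)-\Delta(s)}^2.
\end{equation}
Using the subgradient $\ind{\ip{W_i}x\ge0}x$ under the integrals produces $p(u)\in\partial F_1(w(u))$ and $q(u)\in\partial F_2(w(u))$ with $q(u)-p(u)=\sG_{w(u)}\Delta(s)$. By \eqref{eq:move}, this differs from $z'(u)$ by at most $3\Lambda\theta h$. Since $2\Lambda\theta h^2+3\Lambda\theta^2h^2\le3\Lambda\theta h^2$, Lemma \ref{lem:dc} applies on $[s,s+\gamma]$ with $\zeta=3\Lambda\theta h^2$. Choose
\[
r_0=\theta h^{5/3},\qquad N=1+\frac13\log\frac1h=1+\frac s{48\theta}.
\]
Then \eqref{eq:move} and \eqref{eq:expand} give
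\[
\nm{\Delta(s+\gamma)}^2-\nm{\Delta(s)}^2\le C\Lambda^2\theta h\big(N^{-2}+h^{1/3}\big)\le C\Lambda^2\int_s^{s+\theta h}\frac{\theta^2}{(\theta+u)^2}\,du,
\]
where we used $h^{1/3}=e^{1-N}\le CN^{-2}$.

\paragraph{\emph{Summation.}}
Any $[s,s']\subset[0,\bar s]$ is a union of finitely many consecutive intervals of this kind, all but the last of maximal length. Therefore
\begin{equation}\label{eq:sum}
\nm{\Delta(s')}^2\le\nm{\Delta(s)}^2+\frac{C_4\Lambda^2\theta^2}{\theta+s}.
\end{equation}
It remains to bound $\Lambda$. Lemma \ref{lem:flow} gives $\nm{\Delta(u)}\le Y+2\theta Y+\int_0^u\nm\Delta$, so $\nm{\Delta(u)}\le2Ye^u$ by Gr\"onwall's inequality. We use this for $u\le C_4$, and \eqref{eq:sum} with $s=C_4$ for larger $u$. The result is $\Lambda\le Y+2Ye^{C_4}+\Lambda/4$. Thus $\Lambda\le CY$ for every $\bar s$, which proves both claims.\qed

\subsection{The Probability of $\Omega_1$ and $\Omega_2$}
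We prove Lemma \ref{lem:omega}. We use Bernstein's inequality in a Hilbert space \cite[Lemma 2]{sz}: if $\xi_1,\dots,\xi_n$ are i.i.d.\ with $\nm{\xi_i}\le M$ and $\E\nm{\xi_i}^2\le v$, then with probability at least $1-2e^{-L}$,
\begin{equation}\label{eq:bern}
\Big\|\frac1n\sum_i\xi_i-\E\xi_1\Big\|\le\frac{2ML}n+\sqrt{\frac{2vL}n}.
\end{equation}
Here $2e^{-L}=\delta/(4m)$. Under either initialization, an average over the rows of $W(0)$ is an average of $n\ge m/2$ i.i.d.\ terms.

\paragraph{\emph{The event $\Omega_2$.}}
We have $\sH=\frac1m\sum_i\sH_i$, where $\sH_i$ has kernel
\[
\ip x{x'}\ind{\ip{W_i(0)}x\ge0}\ind{\ip{W_i(0)}{x'}\ge0}.
\]
Each $\sH_i$ is positive semidefinite, has Hilbert--Schmidt norm at most $1$, and has mean $\sP$. By \eqref{eq:bern}, $\nm{\sH-\sP}\le6L/\sqrt m$ with probability at least $1-\delta/4$. In case (a) this bound is at most $\kappa(1)^2$, and $\Omega_2$ follows from $\nm{Q(s)}\le D(s)/\kappa(1)$.

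In case (b), $Q$ is deterministic, and $\E\nm{\sH_iQ}^2\le\E\ip Q{\sH_iQ}=\ip Q{\sP Q}$. Apply \eqref{eq:bern} to $\sH_iQ(j)$ for $j=1,\dots,m$, and use \eqref{eq:Q}. With probability at least $1-\delta/4$,
\[
\nm{(\sH-\sP)Q(j)}\le CLD(j)/\sqrt m,\qquad j=0,\dots,m.
\]
For real $s\le m$ we have $\nm{Q(s)-Q(\lfloor s\rfloor)}\le D(s)$. Together with the bound on $\nm{\sH-\sP}$, this gives $\Omega_2$.

\paragraph{\emph{The event $\Omega_1$.}}
Let $\nm{W-W(0)}\le R$. Put $r_i=\nm{W_i-W_i(0)}$ and $E_i=\{x:|\ip{W_i(0)}x|\le r_i\}$. The activation indicator of neuron $i$ can change only on the slab $E_i$. For $\nm U\le1$ we thus have
\begin{equation}\label{eq:slab}
\big|(\sG_W-\sG)^*U(x)\big|\le\frac1{\sqrt m}\sum_i\nm{U_i}\mathbf 1_{E_i}(x).
\end{equation}

In case (a) we count sign changes as in \cite[Lemma 4]{xz21}, but average over $x$ instead of taking a supremum. Let $\Psi(r)=\frac1m\sum_i\mu\{x:|\ip{W_i(0)}x|\le r\}$. By \eqref{eq:slab} and Cauchy--Schwarz, for every $r>0$,
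\[
\nm{\sG_W-\sG}^2\le\frac1m\sum_i\mu(E_i)\le\Psi(r)+\frac{R^2}{mr^2}.
\]
We have $\E\Psi(r)\le r$. Apply Hoeffding's inequality at $r=1/m,2/m,\dots,1$ and use monotonicity. With probability at least $1-\delta/8$, we get $\Psi(r)\le r+1/m+\sqrt{L/m}$ for all $r>0$. The choice $r=(R^2/m)^{1/3}\ge m^{-1/3}$ gives $\nm{\sG_W-\sG}^2\le4Lr\le\kappa(R)^2$.

In case (b) we use the fact that different slabs barely overlap, as in C\'ordoba's $L^2$ argument \cite{cordoba}. For two independent rows, let $\alpha_{ij}$ be the area of the parallelogram spanned by $W_i(0)$ and $W_j(0)$. It is a product of independent $\chi_d$ and $\chi_{d-1}$ variables. By the duplication formula its $p$-th moment is $\Gamma(d-1+p)/\Gamma(d-1)$, so it has the Gamma law with shape $d-1$ and scale $1$. Hence
\[
\mathbb P(\alpha_{ij}\le y)\le\frac{y^{d-1}}{(d-1)!}\le\Big(\frac{ey}{d-1}\Big)^{d-1}.
\]
With probability at least $1-\delta/2$, all such pairs satisfy $\alpha_{ij}\ge\frac{d-1}e(\delta/m^2)^{1/(d-1)}$. If $x\in E_i\cap E_j$, the projection of $x$ onto the span of the two rows lies in a parallelogram of area $4r_ir_j/\alpha_{ij}$. Since $\mu$ is $A$-spread,
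\[
\mu(E_i\cap E_j)\le Kr_ir_j,\qquad K=22A(m^2/\delta)^{1/(d-1)}.
\]
Now square \eqref{eq:slab} and integrate. The pairs with $i=j$ or $|i-j|=m/2$ contribute at most $2/m$ in total. Therefore
\[
\nm{(\sG_W-\sG)^*U}^2\le\frac2m+\frac Km\Big(\sum_i\nm{U_i}r_i\Big)^2\le\frac{2+KR^2}m\le\kappa(R)^2.
\]
In each case the failure probabilities add up to at most $\delta$.\qed

\section{Conclusion}
With steps $\eta_t\le\theta/(t+1)$, a two-layer ReLU network of fixed width satisfies a spectral error bound over an infinite stream. For well-spread inputs in high dimension and symmetric initialization, the cost of finite width is $m^{-1/2}$ up to logarithms, and this exponent is optimal. We do not determine whether $m^{-1/6}$ is optimal for arbitrary inputs, or the best exponent in a fixed dimension. Our proof also uses that these step sizes decay exponentially in effective time, so it does not cover the larger steps that give minimax rates in the number of samples.

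\appendix
\section{Proofs of Technical Lemmas}\label{app:lemmas}
\subsection{Proof of Lemma \ref{lem:flow}}
Let $\rho_t^2=\nm{\Delta_t}^2+\tau^2$. This is the second moment of $\Delta_t(X_t)+e_t$ given the past. By the Lipschitz property, $\rho_{t+1}\le\rho_t+\eta_t|\Delta_t(X_t)+e_t|$. Minkowski's inequality gives
\[
(\E_0\rho_t^2)^{1/2}\le\rho\prod_{k<t}(1+\eta_k)\le\rho\,(e(t+1))^{1/4}.
\]
Write $W(t+1)=W(t)+\eta_t(\sG_{W(t)}\Delta_t+\xi_t)$. The $\xi_t$ are martingale differences with $\E_0\nm{\xi_t}^2\le\E_0\rho_t^2$, and
\[
\sum_{k\ge t}\eta_k^2\,\E_0\rho_k^2\le C\theta^2\rho^2(t+1)^{-1/2}.
\]
So the series $\Xi_t=\sum_{k\ge t}\eta_k\xi_k$ converges almost surely and in $L^2$. Put $b_t=\nm{\Xi_t}+\eta_t\nm{\Delta_t}$. The last display and Doob's inequality give $\E_0\sup_{u\ge t}b_u^2\le C\theta^2\rho^2(t+1)^{-1/2}$. Splitting into the ranges $2^j\le t+1<2^{j+1}$,
\[
\E_0\sup_t\,(t+1)^{1/4}b_t^2\le C\theta^2\rho^2\sum_{j\ge0}2^{j/4-j/2}\le C\theta^2\rho^2.
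\]
Define $Y=\nm{\Delta_0}+\frac2\theta\sup_t(t+1)^{1/8}b_t$ and
\[
z(s)=W(t)+\Xi_t+(s-s_t)\sG_{W(t)}\Delta_t,\qquad s\in[s_t,s_{t+1}).
\]
The update rule shows that $z$ is continuous. On $[s_t,s_{t+1})$ we have $\nm{w(s)-z(s)}\le b_t$ and $s\le\theta\log(e(t+1))$. The latter gives $e^{s/(8\theta)}\le2(t+1)^{1/8}$, and the lemma follows.\qed

\subsection{Proof of Lemma \ref{lem:dc}}
We compare $F_1$ with its past values, as in the last-iterate analysis of convex SGD \cite{shz}, and $F_2$ with its future values. We then average over many time lags.

Extend $p$ and $q$ by zero to $\R$. Let $v=q-p$ and $\bar w(s)=w(0)+\int_0^sv$. Each $F_j\circ\bar w$ is $2\Lambda^2$-Lipschitz on $\R$. Put $I_j=F_j(\bar w(\gamma))-F_j(\bar w(0))$. For $s\in[0,\gamma]$ and $u>0$, convexity and $\nm{w(s)-\bar w(s)}\le\zeta$ give
\begin{align*}
F_1(\bar w(s))-F_1(\bar w(s-u))&\le\ip{p(s)}{\bar w(s)-\bar w(s-u)}+2\Lambda\zeta,\\
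F_2(\bar w(s+u))-F_2(\bar w(s))&\ge\ip{q(s)}{\bar w(s+u)-\bar w(s)}-2\Lambda\zeta.
\end{align*}
Integrate over $s\in[0,\gamma]$. The left sides telescope, and they differ from $uI_1$ and $uI_2$ respectively by at most $\Lambda^2u^2$. Next multiply by $r^{-2}e^{-u/r}$, integrate over $u>0$, and subtract. With $M_rv(s)=\int_0^\infty r^{-1}e^{-u/r}v(s-u)\,du$, and inner products in $L^2(\R)$, we obtain
\[
I_1-I_2\le\ip p{M_rv}-\ip q{M_r^*v}+4\Lambda^2r+4\Lambda\zeta\gamma/r.
\]
Average this over $r=r_0e^y$, where $y$ has density $2y/N^2$ on $[0,N]$. The last two terms contribute at most $4\Lambda^2r_0e^N+4\Lambda\zeta\gamma/r_0$.

Let $M$ be the average of the $M_r$, with symmetric part $M_{\rm s}$ and antisymmetric part $M_{\rm a}$. The Fourier multiplier of $M_r$ is $(1+i\omega r)^{-1}$. With $x=-\log(|\omega|r_0)$, the multiplier of $M_{\rm s}$ and the modulus of that of $M_{\rm a}$ are
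\[
\alpha=\int_0^N\frac{2y}{N^2}\,\frac{dy}{1+e^{2(y-x)}},\qquad\beta=\int_0^N\frac{2y}{N^2}\,\frac{e^{y-x}\,dy}{1+e^{2(y-x)}}\le\int_0^N\frac{2y}{N^2}e^{-|y-x|}\,dy.
\]
There are three ranges.
\begin{itemize}
\item If $x\le1$, then $\beta\le2e^x/N^2$, and integrating over $[0,1]$ gives $\alpha\ge e^{2x-2}/(2N^2)$.
\item If $1\le x\le N$, then $\beta\le4(x+1)/N^2\le8x/N^2$, and integrating over $[0,x]$ gives $\alpha\ge x^2/(2N^2)$.
\item If $x\ge N$, then $\beta\le4/N$ and $\alpha\ge1/2$.
\end{itemize}
In each range $\beta^2/\alpha\le128/N^2$. By Plancherel's theorem,
\begin{align*}
\ip p{Mv}-\ip q{M^*v}&=-\ip v{M_{\rm s}v}+\ip{p+q}{M_{\rm a}v}\\
&\le\int\big(-\alpha\nm{\hat v}^2+\beta\nm{\hat p+\hat q}\nm{\hat v}\big)\,d\omega\le\frac{32}{N^2}\nm{p+q}_{L^2}^2\le\frac{128\Lambda^2\gamma}{N^2}.
\end{align*}
Finally, $F(w(\gamma))-F(w(0))\le I_1-I_2+2\Lambda\zeta$.\qed

\section{Proof of Theorem \ref{thm:lower}}
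We use the sign-counting method of Warren \cite{warren} and Maiorov \cite{maiorov}, together with standard facts about spherical harmonics \cite{dx}.

\paragraph{\emph{Choice of an eigenspace.}}
The harmonics of degree $k\ge1$ form a space of dimension
\[
N_k=\frac{d+2k-2}{k!}\prod_{j=0}^{k-2}(d-1+j),
\]
and $N_0=1$. This formula gives $N_{k+1}\le dN_k$ and $N_k\ge((d-1)/k)^k$. Let $k$ be the smallest even integer with $N_k\ge md^2$, and write $N=N_k$. Then $N\le md^4$. For large $m$ we also have $k\le\sqrt d$, because the largest even $j\le\sqrt d$ satisfies $N_j\ge(\sqrt d/2)^{\sqrt d-2}\ge md^2$.

With $u=\ip x{x'}$, we have $\Phi(x,x')=u/4+u\arcsin(u)/(2\pi)$. All Taylor coefficients of this function are nonnegative, and that of $u^k$ is at least $1/(2\pi k^2)$. Every power of $u$ is a positive semidefinite kernel. The kernel $u^k$ acts on harmonics of degree $k$ as multiplication by
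\[
\frac{k!}{d(d+2)\cdots(d+2k-2)}=\frac1N\prod_{j=0}^{k-2}\Big(1-\frac{j+1}{d+2j}\Big)\ge\frac1N\Big(1-\frac{k^2}{2d}\Big)\ge\frac1{2N}.
\]
So the eigenvalue $\lambda$ of $\sP$ on this space satisfies $\lambda\ge1/(4\pi k^2N)\ge1/(4\pi md^5)$.

\paragraph{\emph{Counting signs.}}
Let $P_1,\dots,P_N$ be an orthonormal basis of the space, viewed as homogeneous polynomials on $\R^d$. By the Funk--Hecke formula, for every network $f$ of width $m$ there are $c_i\in\R$ and $v_i\in\R^d$ such that
\[
\ip f{P_j}=\sum_{i=1}^mc_iP_j(v_i),\qquad j=1,\dots,N.
\]
The right sides are $N$ nonzero polynomials of degree $k+1$ in $n=m(d+1)\le N$ variables. Warren's theorem states that such a family attains at most $(4e(k+1)N/n)^n$ sign vectors in $\{\pm1\}^N$. Since $N/n\ge d/2$ and $k+1\le d$, this number is less than $e^{N/8}$ for large $m$.

By Hoeffding's inequality, a Hamming ball of radius $N/4$ contains at most a fraction $e^{-N/8}$ of $\{\pm1\}^N$. Hence some $\chi\in\{\pm1\}^N$ differs from every attained sign vector in at least $N/4$ places. Put $f^*=\sqrt{\lambda/N}\sum_j\chi_jP_j$, so that $\nm{f^*}_\cH=1$ and $\nm{f^*}^2=\lambda$. Wherever none of the polynomials vanishes,
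\[
\sum_{j=1}^N\Big(\sqrt{\lambda/N}\,\chi_j-\sum_ic_iP_j(v_i)\Big)^2\ge\frac N4\cdot\frac\lambda N=\frac\lambda4.
\]
Such parameters are dense, so the inequality holds for all parameters. Bessel's inequality now gives $\nm{f^*-f}\ge\sqrt\lambda/2\ge1/(8\sqrt{md^5})$.\qed

\end{document}
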